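# On Statistical Limits of Fast FlowAR Models: Efficiency Costs Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowAR replaces the conditionally independent token predictions of a visual autoregressive (VAR) model with a flow-matching head. Cao et al. asked whether this adds expressive power. They also showed that, on $n\times n$ feature maps, the model runs in $n^{2+o(1)}$ time when its attention entries are $o(\sqrt{\log n})$. We answer their question for the likelihood bound on which such models are trained, with no complexity assumption and no limit on the number of sampling steps.

Under their efficiency criterion, a VAR model with $n^{o(1)}$ extra random bits matches FlowAR on every image, up to $n^{o(1)}$ nats in total. With entries of order $\sqrt{\log n}$, one attention layer can gain $\Omega(n^2)$ nats over every such VAR model.

The proof gives a general law for Gaussian denoisers. Up to the token dimension and logarithmic factors, the least possible sum of excess loss and information broadcast between tokens equals the mutual information between two random halves of the tokens. For denoisers that also have local layers, we show that the global messages at all noise levels can be replaced by one static latent.

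## 1 Introduction

A VAR model [TJY+24] generates an image from coarse to fine. It draws the tokens of each scale independently, given the coarser scales. FlowAR [RYH+24] draws each scale by integrating a learned velocity field. Its velocity network contains attention, so tokens within a scale can depend on one another.

Cao et al. [CGK+25] asked whether this makes FlowAR more expressive than VAR. They showed that constantly many scales, with one velocity evaluation each, can be computed in $\mathsf{TC}^0$, as VAR can. They also used low-rank attention [AS23] to build *Fast FlowAR*, which runs in almost quadratic time when the attention entries are bounded by $R=o(\sqrt{\log n})$.

A shared circuit upper bound does not tell us whether two generative models fit the same distributions. It also leaves out the integration of the flow. We therefore study the following question:

> *Which distributions can a flow-matching head fit that VAR cannot, and does this advantage survive the efficiency criterion?*

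The tokens of a low-rank attention layer interact only through a few sums. We regard these sums as a broadcast message of $B$ bits. The difficulty is that a flow sends a new message at every noise level. Discretizing time into $T$ steps costs $TB$ bits and typically an error of order $N/T$ on $N$ tokens, which leaves an overhead polynomial in $N$.

We show that polylogarithmically many messages suffice. Each is obtained by running the head once on a noisy copy of the image, at a random noise level. Each then removes a fixed fraction of the remaining gap between the flow and a model with independent tokens.

Our contributions are as follows.

- **Efficient flows are no better than VAR.** If $R=o(\sqrt{\log n})$, a VAR model with $n^{o(1)}$ latent bits has negative log-likelihood at most the FlowAR loss plus $n^{o(1)}$, image by image. Without any latent, $r$ rounds per scale give overhead $n^{2/r+o(1)}$ (Theorem 5.3).
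- **The threshold is sharp.** At $R=\Theta(\sqrt{\log n})$, a flow can gain $\Omega(n^2)$ nats over Fast FlowAR and over VAR with a small latent (Theorem 5.4).
- **A bandwidth law.** For every data distribution, the information that a denoiser must broadcast is characterized by the mutual information across a random bisection of the tokens (Theorem 4.5).
- **Global attention can be made static.** If a head combines local layers with low-rank attention, its messages can be replaced by a small latent that does not depend on the noise level (Theorem 4.3).

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats general heads. Section 5 applies the results to FlowAR, and Section 6 concludes. Appendix A proves Theorem 4.3.

## 2 Related Work

**Limits of flow and diffusion models.** Circuit bounds for these models appear in [CGK+25, Liu25, LPKB25]. They concern the problems a model can compute, whereas we bound the loss it can attain. Chen and Wang [CW26] bound the number of Gaussian diffusion steps by the dual total correlation. Their reverse data-processing inequality, like our Lemma A.1, compares nearby noise levels. Liu et al. [LOZ+26] study the hypothesis that nonlocal denoising reflects a common semantic cause. Theorem 4.3 proves that a small common cause exists whenever a low-bandwidth head fits the data.

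**Communication bounds for attention.** Viewing low-rank attention as a short message is standard [SHT24]. For autoregressive models, Chen et al. [CMJ+25] use data processing to show that the recurrent state must be as large as the mutual information between past and future. That argument does not apply to a continuum of messages. Corollary 4.4 is a counterpart for diffusion with local and low-rank attention.

**Mixtures of product measures.** Following Chatterjee and Dembo [CD16], Eldan [Eld18] and Austin [Aus19] showed that Gibbs measures with low-complexity gradients are close to mixtures of products. These are the closest mathematical predecessors of Theorem 4.2. They assume uniform control of the gradient of the clean log-density. We use only the mean squared error of a denoiser, which need not be a gradient or even continuous.

Our proofs borrow three further ideas. The multiplicative update comes from the mixability of squared loss [Vov90]. The removal of the latent uses progressive mixtures [YB99], with a geometric schedule like those for masked diffusion [CCL25]. The upper bound in Theorem 4.5 uses the entropy argument behind the pinning lemma [Mon08, RT12].

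## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines heads, and Section 3.3 collects tools.

### 3.1 Notations

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants. A token map has $N$ tokens from a vocabulary $\mathcal X\subseteq(2^{-p}\mathbb Z\cap[-1,1])^c$, where $p\ge1$. Set
$$\ell:=p+\log(Nc)+2,\qquad s_{\min}:=\frac1{2Nc},\qquad s_{\max}:=32\cdot4^pc\ell,\qquad \Lambda:=\log\frac{s_{\max}}{s_{\min}}.$$
These choices give
$$\log|\mathcal X|\le c\ell,\qquad 4cNs_{\max}\le e^{3\ell},\qquad 1\le\Lambda\le3\ell. \tag{1}$$

We write $Y_s=X+Z/\sqrt s$, where $Z$ is standard Gaussian. For a prior $P$, the posterior mean of $X$ given $Y_s=y$ is $m_{P,s}(y)$. Also, $\operatorname{mmse}(X\mid V):=\mathbb E|X-\mathbb E[X\mid V]|^2$. A *random noise level* has density $1/(s\Lambda)$ on $[s_{\min},s_{\max}]$.

### 3.2 Flow-Matching Heads and Their Bandwidth

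As in [RYH+24], a velocity $v$ is trained to predict $x-Z$ from $F^t=tx+(1-t)Z$, where $x$ is the true token map. Put $s=t^2/(1-t)^2$, so that $F^t/t=Y_s$. The associated denoiser is $f_s=F^t+(1-t)v$. A change of variables gives
$$\int\frac t{1-t}\,\mathbb E|v-(x-Z)|^2\,dt=\frac12\int\mathbb E|x-f_s|^2\,ds. \tag{2}$$
Over the full range, this is the usual variational bound on negative log-likelihood [KSPH21, KBV23]. We restrict it to $[s_{\min},s_{\max}]$. This lowers the loss of the flow, so it only strengthens our simulation results.

**Definition 3.1 (Head).** A head consists of the following measurable data.

- **Windows:** sets $W_i\subseteq[N]$ with $i\in W_i$. The head has *degree* $w\le N$ if each window has at most $w$ tokens and each token lies in at most $w$ windows.
- **Message:** for each $s$, a kernel $M\sim\kappa_s(\cdot\mid y)$ that reads the whole noisy input, and a reference law $\nu_s$.
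- **Outputs:** functions $f_{s,i}(y_{W_i},M)\in[-1,1]^c$.

In degree $1$, each output sees only its own noisy token and the message. The restriction to $[-1,1]^c$ is harmless, since clipping cannot increase the loss.

**Definition 3.2 (Loss and bandwidth).** For $x\in\mathcal X^N$ and $Y_s=x+Z/\sqrt s$, define
$$L(x):=\frac12\int_{s_{\min}}^{s_{\max}}\mathbb E|x-f_s(Y_s,M)|^2ds,\qquad B(x):=\mathbb E_{s,Z}\operatorname{KL}\big(\kappa_s(\cdot\mid Y_s)\,\|\,\nu_s\big),$$
where $s$ in $B(x)$ is a random noise level. For data $X\sim\mu$, let $L$ and $B$ be the averages of these quantities. The *excess loss* is
$$\varepsilon:=\frac12\int_{s_{\min}}^{s_{\max}}\mathbb E|f_s(Y_s,M)-m_{\mu,s}(Y_s)|^2ds.$$

A message of $b$ bits has $B(x)\le b$ when $\nu_s$ is uniform.

**Definition 3.3 (Probe).** A probe of $x$ is a pair $(s,M)$, where $s$ is a random noise level and $M\sim\kappa_s(\cdot\mid x+Z/\sqrt s)$. The noise $Z$ is not recorded.

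### 3.3 Tools from Information Theory

We use the Donsker–Varadhan inequality: for bounded $\phi$,
$$\mathbb E_\alpha\phi\le\operatorname{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^\phi. \tag{3}$$

**Lemma 3.4 (Denoising identity, [GSV05, Ver10, KBV23]).** Let $P$ be finitely supported and $P(x)>0$. For $0<a\le\infty$,
$$\frac12\int_0^a\mathbb E|x-m_{P,s}(x+Z/\sqrt s)|^2ds=-\log P(x)+\mathbb E\log P(x\mid Y_a=x+Z/\sqrt a).$$
The last term vanishes for $a=\infty$. In particular, if the noise is independent of $(X,U)$, then $\frac12\int_0^\infty\operatorname{mmse}(X\mid Y_s,U)\,ds=H(X\mid U)$.

By orthogonality of conditional expectation, it follows that
$$L\le H(X)+\varepsilon. \tag{4}$$

**Lemma 3.5 (Truncation).** Let $q$ be a distribution on $\mathcal X$. In Lemma 3.4 with $P=q$ and $a=\infty$, the noise levels outside $[s_{\min},s_{\max}]$ contribute at most $2/N$ if $q(x)\ge1/(2N|\mathcal X|)$. For every $q$, the same bound holds on average over $x\sim q$.

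*Proof.* The lower range contributes at most $2cs_{\min}=1/N$. By Lemma 3.4, the upper range contributes $\mathbb E[-\log q(x\mid Y_{s_{\max}})]$. Using $\log(1+\sum_ju_j)\le\sum_j\sqrt{u_j}$, this is at most
$$\sum_{x'\ne x}\sqrt{q(x')/q(x)}\;e^{-s_{\max}|x-x'|^2/8}\le\sqrt{|\mathcal X|/q(x)}\;e^{-4c\ell}.$$
By (1), this is at most $1/N$ under the stated lower bound on $q(x)$. Its average over $x\sim q$ is at most $|\mathcal X|e^{-4c\ell}\le1/N$. ∎

## 4 Expressivity of Low-Bandwidth Heads

Section 4.1 proves an exponential inequality for squared loss. Section 4.2 uses it to turn a flow into a mixture of products. Section 4.3 adds local windows, and Section 4.4 proves the bandwidth law.

### 4.1 An Exponential Inequality for Squared Loss

For a head of degree $w$, set
$$D:=20wc\ell,\qquad \eta:=\frac1{44D}.$$
Call $y$ *typical* for a prior $P$ at level $s$ if $\sum_xP(x)e^{-s|x-y|^2/2}\ge e^{-D}$. The point $x+z/\sqrt s$ is typical whenever $P(x)\ge e^{-D/2}$ and $|z|^2\le D$.

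If $X\sim P$ on $\mathcal X^W$ with $|W|\le w$, then
$$\Pr[P(X)<e^{-D/2}]\le|\mathcal X|^we^{-D/2}\le e^{-4\ell},\qquad \Pr[|Z_W|^2>D]\le2^{wc/2}e^{-D/4}\le e^{-4\ell}. \tag{5}$$

**Lemma 4.1 (Exponential optimality of the posterior mean).** Let $y$ be typical for $P$ at level $s$. Draw $X$ from the posterior, and put $V=\sqrt s(X-y)$ and $m=m_{P,s}(y)$. Then:

- **Part 1.** $\mathbb Ee^{\theta|V|^2}\le e^{2\theta D}$ for $0\le\theta\le1/2$, and $\mathbb E|V|^2\le2D$.
- **Part 2.** For every token $i$ and every $a\in\mathbb R^c$,
$$\mathbb E\exp\big(\eta s(|X_i-m_i|^2-|X_i-a|^2)\big)\le1.$$

*Proof.* Bayes' formula gives $\mathbb Ee^{|V|^2/2}=1/\sum_xP(x)e^{-s|x-y|^2/2}\le e^D$. Part 1 follows by Jensen's inequality.

Taking $\theta=1/(2D)$ gives $\mathbb E|V|^{2k}\le e\,k!\,(2D)^k$. Let $V'$ be an independent copy of $V$. For every vector $u$,
$$\mathbb Ee^{\langle u,V-\mathbb EV\rangle}\le\mathbb Ee^{\langle u,V-V'\rangle}\le1+\sum_{k\ge1}\frac{e\,k!\,(8D|u|^2)^k}{(2k)!}\le e^{11D|u|^2}.$$
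The first step is Jensen's inequality. The second uses the symmetry of $V-V'$, and the third uses $(2k)!\ge2^k(k!)^2$.

With $\delta=\sqrt s(a-m_i)$, the exponent in Part 2 equals $2\eta\langle\delta,V_i-\mathbb EV_i\rangle-\eta|\delta|^2$. The expectation is therefore at most $\exp((44D\eta^2-\eta)|\delta|^2)=1$. ∎

### 4.2 Replacing a Flow by a Mixture of Products

The next theorem involves no data distribution.

**Theorem 4.2 (Domination by a mixture of products).** Consider a head of degree $1$. There are $J=O(c\ell^3)$ and product distributions $q_u$ of full support on $\mathcal X^N$, indexed by sequences $u$ of $J$ pairs $(s,M)$, such that the following hold for every $x\in\mathcal X^N$.

- **Part 1.** If $U$ consists of $J$ independent probes of $x$, then
$$\mathbb E[-\log q_U(x)]\le L(x)+O(c\ell^2)(B(x)+1).$$
- **Part 2.** Let $\mathbf s=(s_1,\dots,s_J)$ be independent random noise levels. Let $Q_{\mathbf s}$ be the mixture of the $q_u$ over independent $M_j\sim\nu_{s_j}$. Then
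$$\mathbb E_{\mathbf s}[-\log Q_{\mathbf s}(x)]\le L(x)+O(c\ell^3)(B(x)+1).$$

For messages of $b$ bits, $Q_{\mathbf s}$ is a uniform mixture of $2^{Jb}$ products.

*Proof.* We start from the uniform distribution and make one update per probe. Throughout, every factor satisfies $q_i\ge1/(2N|\mathcal X|)\ge e^{-D/2}$.

**Step 1: The update.** Given $q=\prod_iq_i$ and a pair $(s,M)$, define for $a\in\mathcal X$ and $y\in\mathbb R^c$
$$g_i(a,y,M):=s\big(|a-m_{q_i,s}(y)|^2-|a-f_{s,i}(y,M)|^2\big)\cdot\mathbf 1[y\text{ is typical for }q_i].$$
This measures the advantage of the head over the current factor. With fresh Gaussian noise $Z'$, put
$$\tilde q_i(a):=q_i(a)\,\mathbb E_{Z'}\exp\big(\eta g_i(a,a+Z_i'/\sqrt s,M)\big).$$
The total mass of $\tilde q_i$ is at most $1$. To see this, hold $M$ fixed, draw $a\sim q_i$, condition on $a+Z_i'/\sqrt s$, and apply Lemma 4.1.

Normalize $\tilde q_i$, and mix in the uniform distribution with weight $1/(2N)$. Call the resulting product $q'$. Write $g(z,M):=\sum_ig_i(x_i,x_i+z_i/\sqrt s,M)$. The $Z_i'$ are independent and $(1-1/(2N))^N\ge1/2$, so
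$$q'(x)\ge\tfrac12\,q(x)\,\mathbb E_{Z'}e^{\eta g(Z',M)}. \tag{6}$$

**Step 2: The dependence between message and noise.** Fix $x$, $q$ and $s$. In a probe, $M$ depends on the noise $Z$, whereas (6) uses independent noise. Apply (3) to the law of $Z$ given $M$, and average over $M$:
$$\mathbb E_M\log\mathbb E_{Z'}e^{\eta g(Z',M)}\ge\eta\,\mathbb Eg(Z,M)-I(Z;M). \tag{7}$$
Here $I(Z;M)\le\mathbb E\operatorname{KL}(\kappa_s(\cdot\mid Y_s)\|\nu_s)$, and this bound averages to $B(x)$ over $s$.

**Step 3: The gain.** The token $Y_{s,i}$ is typical unless $|Z_i|^2>D$, and each squared error is at most $4c$. By (1) and (5),
$$\mathbb Eg(Z,M)\ge s\big(\mathbb E|x-m_{q,s}(Y_s)|^2-\mathbb E|x-f_s(Y_s,M)|^2\big)-1.$$
Now average over $s$, which has density $1/(s\Lambda)$. Lemmas 3.4 and 3.5, applied to each factor, give
$$\mathbb Eg(Z,M)\ge\frac2\Lambda\big(-\log q(x)-2-L(x)\big)-1. \tag{8}$$

**Step 4: Iteration.** Let $G:=\Lambda/(2\eta)=O(c\ell^2)$. Let $a_j$ be the expectation of $-\log q(x)-L(x)$ after $j$ updates. Since $\log2+\eta+2/G\le1$, inequalities (6)–(8) give
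$$a_{j+1}\le(1-1/G)a_j+B(x)+1.$$
Also $a_0\le Nc\ell$. For $J=\lceil G\log(Nc\ell)\rceil$, we obtain $a_J\le1+G(B(x)+1)$. This proves Part 1.

For Part 2, fix $\mathbf s$ and apply (3) with $\phi=\log q_u(x)$. Take $\alpha$ to be the law of the $J$ probe messages and $\beta=\prod_j\nu_{s_j}$. By convexity, $\mathbb E_{\mathbf s}\operatorname{KL}(\alpha\|\beta)\le JB(x)$. Adding this to Part 1 completes the proof. ∎

### 4.3 Replacing Global Attention by a Static Latent

Many efficient heads interleave low-rank attention with convolutions or sliding windows. They fit Definition 3.1, with $W_i$ the receptive field of the local layers. For a latent $U$, define
$$\Psi(U):=\frac12\int_0^\infty\sum_i\operatorname{mmse}(X_i\mid Y_{s,W_i},U)\,ds,$$
where the noise is independent of $(X,U)$. This is the untruncated loss of the best purely local head conditioned on $U$.

**Theorem 4.3 (Static latent).** Consider a head of degree $w$ and any data distribution. Let $U$ consist of $J=O(wc\ell^5)$ independent probes of $X$, with a sufficiently large implied constant. Then
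$$I(X;U)\le JB,\qquad \Psi(U)\le L+O(w^2c\ell^2)(B+1).$$

The proof is in Appendix A. For $A\subseteq[N]$, let $\partial A$ be the set of tokens whose windows meet both $A$ and $A^c$.

**Corollary 4.4 (Information across a cut).** For every $A\subseteq[N]$,
$$I(X_A;X_{A^c})\le\varepsilon+|\partial A|\log|\mathcal X|+O(w^2c\ell^5)(B+1).$$
In degree $1$, the bound improves to $\varepsilon+O(c\ell^3)(B+1)$.

*Proof.* By Lemma 3.4,
$$H(X_A\mid U)=\sum_{i\in A}\frac12\int_0^\infty\operatorname{mmse}(X_i\mid Y_{s,A},U)\,ds.$$
If $i\notin\partial A$, the $i$-th term is at most the corresponding term of $\Psi(U)$. Otherwise, it is at most $H(X_i)\le\log|\mathcal X|$. The same holds for $A^c$. Hence
$$I(X_A;X_{A^c})\le2I(X;U)+\Psi(U)+|\partial A|\log|\mathcal X|-H(X).$$
Apply Theorem 4.3 and (4). In degree $1$, use the probes of Theorem 4.2 instead. They satisfy $I(X;U)\le JB$ and $\Psi(U)=\sum_iH(X_i\mid U)\le\mathbb E[-\log q_U(X)]$. ∎

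For example, suppose the two halves of a sequence share $N^\gamma$ nats, for some constant $\gamma>0$. Suppose also that $c$, $p$ and the window radius are $N^{o(1)}$. Then excess loss $o(N^\gamma)$ requires bandwidth $N^{\gamma-o(1)}$.

### 4.4 The Bandwidth Law

For even $N$, let $A$ be a uniformly random set of $N/2$ tokens. Define
$$\mathcal I(\mu):=\mathbb E_A\,I(X_A;X_{A^c}),\qquad \mathcal B(\mu):=\inf_{\text{heads of degree }1}(B+\varepsilon).$$

**Theorem 4.5 (Bandwidth law).** For every distribution $\mu$ on $\mathcal X^N$,
$$\frac{\mathcal I(\mu)}{Cc\ell^3}-1\le\mathcal B(\mu)\le12\,\mathcal I(\mu).$$

*Proof.* The lower bound is Corollary 4.4. For the upper bound, write $\mathcal I=\mathcal I(\mu)$.

**Step 1: A latent.** Given $X$ and $A$, resample $X_A$ conditionally on $X_{A^c}$ to obtain $U_1$. Independently, resample $X_{A^c}$ conditionally on $X_A$ to obtain $U_2$. Put $U=(A,U_1,U_2)$. By conditional independence,
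$$I(X;U)\le I(X;U_1\mid A)+I(X;U_2\mid A)=2\mathcal I.$$

For a uniformly random order $\pi$, let $h_k=\mathbb E_\pi H(X_{\pi(k)}\mid X_{\pi(1)},\dots,X_{\pi(k-1)})$. This sequence is nonincreasing. Given $A$, both $(U_1,X_{A^c})$ and $(X_A,U_2)$ have law $\mu$. Therefore
$$\sum_iH(X_i\mid U)\le Nh_{N/2+1}\le2\sum_{k\le N/2}h_k=H(X)+\mathcal I.$$
It follows that $\sum_iH(X_i\mid U)-H(X\mid U)\le3\mathcal I$.

**Step 2: A head.** Draw $M$ from the law of $U$ given $Y_s$, and output $f_{s,i}(y_i,u)=\mathbb E[X_i\mid Y_{s,i}=y_i,U=u]$ at $u=M$. Let $\nu_s$ be the law of $U$. Then $B\le\sup_sI(U;Y_s)\le2\mathcal I$.

The pair $(Y_s,M)$ has the law of $(Y_s,U)$. Insert $\mathbb E[X\mid Y_s,U]$ between $m_{\mu,s}(Y_s)$ and $f_s(Y_s,U)$. Orthogonality and Lemma 3.4 give
$$\varepsilon\le2I(X;U)+2\Big(\sum_iH(X_i\mid U)-H(X\mid U)\Big)\le10\mathcal I.\qquad∎$$

**Remark 4.6 (Some overhead is necessary).** Messages at different noise levels do accumulate information. Take $N=2$ and $c=1$, and let $X_1=X_2$ be uniform on the full grid. Send $M=\sqrt s(Y_{s,1}-Y_{s,2})+\mathcal N(0,1/p)$, whose bandwidth is $\frac12\log(1+2p)$. Each token then has effective signal-to-noise ratio $s(2p+1)/(p+1)$. Lemma 3.4 gives $\varepsilon\le H(X)/(2p+1)=O(1)$. Thus $\mathcal B=O(\log p)$, while $\mathcal I=\Theta(p)$.

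## 5 Efficient Criteria and Expressivity of FlowAR

Section 5.1 bounds the bandwidth of Fast FlowAR. Section 5.2 simulates it by VAR, and Section 5.3 shows that the criterion on $R$ is sharp. There are $K=O(\log n)$ scales, each with at most $n^2$ tokens, and $c,p=O(\log n)$.

### 5.1 Bandwidth of Fast FlowAR

**Definition 5.1 (FlowAR with entry bound $R$).** At each scale, the denoiser is a composition of $O(1)$ layers of the following two types.

- **Token-wise layers:** $\operatorname{poly}(n)$-Lipschitz maps of a token's state. They may depend arbitrarily on the position, the noise level and the coarser scales.
- **Attention layers:** token-wise maps produce $\mathbf q_i,\mathbf k_i\in[-R,R]^d$ and $\mathbf v_i\in\mathbb R^d$, where $d=O(\log n)$ and $|\mathbf v_i|\le\operatorname{poly}(n)$. Token $i$ appends $\sum_j\operatorname{softmax}_j(\langle\mathbf q_i,\mathbf k_j\rangle/d)\,\mathbf v_j$ to its state.

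The loss $L(x)$ of a pyramid $x$ is the sum of its losses at all scales, each conditioned on the true coarser scales.

The normalization by $d$ is that of [AS23], the theorem on which the criterion in [CGK+25] rests. With this normalization, the head of [CGK+25] is a case with one attention layer, under that paper's assumptions on entries and layer normalization. We place no restriction on the autoregressive transformer.

**Lemma 5.2 (Bandwidth under the efficiency criterion).** Let $R=o(\sqrt{\log n})$, and fix a scale and the coarser token maps. There is a head of degree $1$ with $n^{o(1)}$-bit messages whose loss exceeds the FlowAR loss at this scale by at most $1$, for every token map.

*Proof.* We use the polynomial method of [AS23]. Write $R^2\le\theta\log n$, where $1/\log n\le\theta=o(1)$. Put $g=\lceil\log n/\sqrt{\log(1/\theta)}\rceil=o(\log n)$. On $[-R^2,R^2]$, the first $g$ terms of the Taylor series of $\exp$ have relative error at most
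$$e^{2R^2}(eR^2/g)^g=n^{-\omega(1)}.$$

After this replacement, tokens interact only through the sums $\sum_j\mathbf k_j^\alpha$ and $\sum_j\mathbf k_j^\alpha\mathbf v_j$, where $\alpha$ ranges over monomials of degree below $g$. There are at most $\binom{d+g}g=n^{o(1)}$ such monomials. The sums and their coefficients have magnitude at most $2^{\operatorname{polylog}n}$, and the softmax denominators are at least $e^{-R^2}/2$. Rounding each sum to $\operatorname{polylog}n$ bits therefore changes the layer's output by $n^{-\omega(1)}$.

Let $M$ list the rounded sums of all layers. From $M$ and $y_i$, token $i$ can recompute its own state through the network. There are $O(1)$ layers, and each exact layer is $\operatorname{poly}(n)$-Lipschitz. The final error is thus $n^{-\omega(1)}$ uniformly. Clip the outputs to $[-1,1]^c$. Since $Ncs_{\max}=\operatorname{poly}(n)$, the loss increases by $o(1)$. ∎

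Fast FlowAR itself computes such sums. If it stores them in words of $n^{o(1)}$ bits, it is already a head of degree $1$. For that model we need no Lipschitz assumption, and $n^{o(1)}$ layers are allowed.

### 5.2 Simulating Fast FlowAR by VAR

A *VAR model* here is any model that generates in rounds, with the tokens of each round conditionally independent given earlier rounds.

**Theorem 5.3 (Efficient FlowAR is matched by VAR).** Consider any FlowAR model with $R=o(\sqrt{\log n})$. In each part below, there is a random choice of a VAR model $Q$ for which the bound holds at every pyramid $x$.

- **Part 1.** Before each scale, $Q$ draws $n^{o(1)}$ uniform latent bits. It then generates the scale in one round, and
$$\mathbb E[-\log Q(x)]\le L(x)+n^{o(1)}.$$
- **Part 2.** For any $2\le r\le\log n$, the model $Q$ uses no latent and generates each scale in $r$ rounds, and
$$\mathbb E[-\log Q(x)]\le L(x)+n^{2/r+o(1)}.$$

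*Proof.* Both sides add over scales, so fix a scale and the coarser token maps. Part 1 follows from Lemma 5.2 and Theorem 4.2.

For Part 2, let $Q_0$ be the uniform mixture from Part 1. It has $2^b$ components $q_u$, where $b=n^{o(1)}$. Put $\lambda:=\min_u[-\log q_u(x)]\le-\log Q_0(x)$. Choose a uniformly random order $\pi$ of the tokens, and let $N_k=\lceil N^{k/r}\rceil$.

The first round generates the first $N_1$ tokens uniformly, at cost at most $N_1c\ell$. In round $k+1$, each token $\pi(j)$ with $N_k<j\le N_{k+1}$ is drawn independently from
$$\frac1{N_k}\sum_{h=0}^{N_k-1}Q_0\big(X_{\pi(j)}=\cdot\mid x_{\pi(1)},\dots,x_{\pi(h)}\big).$$
Given $\pi(1),\dots,\pi(h)$, the positions $\pi(j)$ and $\pi(h+1)$ have the same law. By convexity and the chain rule, the expected cost of this token is at most
$$\frac1{N_k}\,\mathbb E_\pi\big[-\log Q_0(x_{\pi(1)},\dots,x_{\pi(N_k)})\big]\le\frac b{N_k}+\frac\lambda N.$$
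The last step keeps only the best component of $Q_0$. Since $N_{k+1}/N_k\le2N^{1/r}$, the total cost is at most $\lambda+2N^{1/r}(c\ell+rb)$. Finally, $N\le n^2$. ∎

For a given data distribution, the random choice of $Q$ can be fixed by averaging. By (4), if FlowAR has total excess loss $\varepsilon$, the model in Part 1 is within KL divergence $\varepsilon+n^{o(1)}$ of the data. With $r=2$, Part 2 says that one extra VAR round per scale replaces the whole flow, at a cost of $n^{-1+o(1)}$ nats per token.

### 5.3 Separation at the Threshold

Let $4\mid n$ and $c=p=1$. Divide the finest map into $2\times2$ patches. Fill each patch with a sign times $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. The signs in the left half are independent and uniform. Each patch in the right half copies the sign of the patch in the mirror position.

Call this distribution $\mu$. Under average pooling, all its coarser scales are zero. Its entropy is $H=(n^2/8)\log2$.

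**Theorem 5.4 (Sharpness of the criterion).** For this distribution:

- **Part 1.** Every FlowAR model with $R=o(\sqrt{\log n})$ has excess loss at least $(1-o(1))H$. So does every head with windows of radius $n^{o(1)}$ and bandwidth $n^{2-\Omega(1)}$.
- **Part 2.** Every mixture $Q$ of $2^{o(n^2)}$ products has $\operatorname{KL}(\mu\|Q)\ge(1-o(1))H$.
- **Part 3.** A model as in Definition 5.1, with one attention layer and $R=O(\sqrt{\log n})$, has excess loss $o(1)$.

*Proof.* Let $A$ be the left half, so that $I(X_A;X_{A^c})=H$.

**Part 1.** Windows of radius $n^{o(1)}$ have $w=n^{o(1)}$ and $|\partial A|\le n^{1+o(1)}$. Apply Corollary 4.4, together with Lemma 5.2 for FlowAR.

**Part 2.** Suppose $Q$ has $2^b$ components, and let $\bar Q$ be their uniform mixture. Then $Q(x)\le2^{2b}\bar Q(x_A)\bar Q(x_{A^c})$. Hence
$$H\le\operatorname{KL}(\mu\|\bar Q_A\otimes\bar Q_{A^c})\le\operatorname{KL}(\mu\|Q)+2b.$$

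**Part 3.** The tokens form groups of eight that share a random sign. Let $\Gamma(i)$ be the group of token $i$, and let $\sigma_i$ be its fixed checkerboard sign. The optimal denoiser is
$$m_{\mu,s}(y)_i=\sigma_i\tanh\Big(s\sum_{j\in\Gamma(i)}\sigma_jy_j\Big).$$

Give the groups codewords $e_\Gamma\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$, where $d=O(\log n)$. Set $\mathbf q_i=\mathbf k_i=Re_{\Gamma(i)}$ with $R^2=20\log n$. Scores equal $R^2$ within a group and are at most $R^2/2$ between groups. Each token therefore puts attention weight at most $n^{-8}$ outside its group.

Use the value $\sigma_jy_j$, clipped to $[-n^2,n^2]$. Since $s\ge1/(2n^2)$, clipping occurs with probability $e^{-\Omega(n^2)}$. If $o_i$ is the attention output, return $\sigma_i\tanh(8so_i)$. Without clipping, its error is $O(s_{\max}n^{-6})$. As $s_{\max}=O(\log n)$, the excess loss is $o(1)$. At coarser scales, output zero. ∎

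The weight $t/(1-t)$ in (2) is at most $\sqrt{s_{\max}}$ on our range. Part 1 thus also gives excess $\Omega(n^2/\sqrt{\log n})$ for the unweighted flow-matching loss.

## 6 Conclusion

The entry bound that makes FlowAR fast also removes its advantage in training loss over a VAR model with a small latent. The advantage returns at entries of order $\sqrt{\log n}$. More generally, a low-rank head captures only about as much long-range information as it broadcasts in one evaluation.

These results have three limits.

- They concern the loss, and hence the distributions whose velocity fields a head can fit. They do not constrain a many-step sampler whose velocity is far from the true field.
- Our VAR models are explicit, but they use Gaussian integrals and sums over the vocabulary. We do not show that they are small transformers.
- The upper bound in Theorem 4.5 allows an arbitrary message map. We do not show that low-rank attention can compute it.

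## Appendix A: Supplementary Proof for Section 4.3

With overlapping windows, the local loss is no longer the log-likelihood of a product distribution. We instead show directly that each probe lowers $\Psi$. Section A.1 shows that a gain at one noise level spreads to nearby levels. Section A.2 completes the proof.

### A.1 Regularity in the Noise Level

**Lemma A.1.** Suppose that:

- $P_0$ and $P_1$ are distributions on $\mathcal X^W$, where $|W|\le w$ and $i\in W$.
- $P_0(x),P_1(x)\ge e^{-D/2}$ and $|z|^2\le D$.

Put $\rho=1/(100D)$. For $s'=s(1+\zeta)^2$, define
$$h(\zeta):=\sqrt s\,\big(m_{P_1,s'}(x+z/\sqrt{s'})-m_{P_0,s'}(x+z/\sqrt{s'})\big)_i.$$
Then
$$|h(0)|^2\le\frac{C\ell^2}{2\rho}\int_{-\rho}^{\rho}|h(\zeta)|^2d\zeta+\frac1N.$$

*Proof.* **Step 1: Analytic continuation.** Let $P$ be either prior. Draw $X'$ from its posterior at level $s$ and the typical point $x+z/\sqrt s$. Put $u=\sqrt s(X'-x)$ and $V=u-z$. Bayes' formula gives
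$$\sqrt s\big(m_{P,s'}(x+z/\sqrt{s'})-x\big)=\frac{\mathbb E[ue^{\phi}]}{\mathbb Ee^{\phi}},\qquad \phi:=\zeta\langle z,u\rangle-(\zeta+\zeta^2/2)|u|^2.$$

For complex $|\zeta|\le2\rho$, we have $|\phi|\le5|\zeta|(|V|^2+D)$. Part 1 of Lemma 4.1 then gives
$$\mathbb Ee^{|\phi|}\le e^{0.3},\qquad \mathbb Ee^{2|\phi|}\le e^{0.6},\qquad \mathbb E|u|^2\le6D.$$
The denominator has modulus at least $2-e^{0.3}>1/2$. By Cauchy–Schwarz, the numerator has norm at most $4\sqrt D$. Thus $h$ extends analytically to $|\zeta|\le2\rho$, with $|h|\le16\sqrt D$.

**Step 2: Polynomial approximation.** Let $T$ be the Taylor polynomial of $h$ of degree $k$. Cauchy's estimates give $|h-T|\le16\sqrt D\,2^{-k}$ on $[-\rho,\rho]$. Expand $T$ in the Legendre polynomials of this interval. Each is bounded by $1$, and the $j$-th has mean square $1/(2j+1)$. By Cauchy–Schwarz,
$$|h(0)|^2=|T(0)|^2\le\frac{(k+1)^2}{2\rho}\int_{-\rho}^\rho|T|^2\le\frac{(k+1)^2}{\rho}\int_{-\rho}^\rho|h|^2+512(k+1)^2D\,4^{-k}.$$
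Since $\log D=O(\ell)$, some $k=O(\ell)$ makes the last term at most $1/N$. ∎

### A.2 Proof of Theorem 4.3

The probes are conditionally independent given $X$, and each carries at most $B$ nats about $X$. Hence $I(X;U)\le JB$.

Now let $U$ denote the first $j$ probes, and let $(s,M)$ be the next one. Condition on $s$ until Step 4. Write $Y=X+Z/\sqrt s$ for the input that produced $M$, and put $B_s=\mathbb E\operatorname{KL}(\kappa_s(\cdot\mid Y)\|\nu_s)$.

Fix $i$ and put $W=W_i$. Let $P_0$ be the law of $X_W$ given $U$, and let $P_1$ be its law given $(U,M)$. With fresh noise $Z'$ and $Y'_{s'}=X+Z'/\sqrt{s'}$, define
$$\Delta_i(s'):=\mathbb E\big|\big(m_{P_1,s'}(Y'_{s',W})-m_{P_0,s'}(Y'_{s',W})\big)_i\big|^2.$$
By orthogonality,
$$\frac12\sum_i\int_0^\infty\Delta_i(s')\,ds'=\Psi(U)-\Psi(U,M). \tag{9}$$

**Step 1: The message reveals little about the noise.** Let $k_i:=I(Z_W;X_W,U,M)$. This is the average KL divergence of the law of $(X_W,Z_W)$ given $(U,M)$ from the product of $P_1$ and the standard Gaussian.

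Put $\Xi=(X,U,M)$. Since the tokens of $Z$ are independent, the chain rule gives $k_i\le\sum_{l\in W_i}I(Z_l;\Xi\mid Z_1,\dots,Z_{l-1})$. Each token lies in at most $w$ windows, so
$$\sum_ik_i\le wI(Z;\Xi)=wI(Z;M\mid X)\le wB_s. \tag{10}$$

**Step 2: An advantage of the head forces a gain at level $s$.** Let $m_0$ and $m_1$ be the $i$-th tokens of $m_{P_0,s}(Y_W)$ and $m_{P_1,s}(Y_W)$. Let $\chi$ indicate that $Y_W$ is typical for both priors. For a bounded function $a$ of $(Y_W,U,M)$, put
$$g_a:=\chi s\big(|X_i-m_1|^2-|X_i-a|^2\big).$$
Under the product law in Step 1, Lemma 4.1 gives $\mathbb Ee^{\eta g_a}\le1$. By (3), under the true law, $\mathbb Eg_a\le44Dk_i$.

Expanding the squares gives
$$\chi s\big(|X_i-m_0|^2-|X_i-f_{s,i}|^2\big)=g_{f_{s,i}}+g_{2m_1-m_0}+2\chi s|m_1-m_0|^2.$$
By Part 1 of Lemma 4.1, $\chi s|m_1-m_0|^2\le8D$. Apply (3) to this quantity divided by $8D$, and use $e^v\le1+2v$ on $[0,1]$. This gives
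$$\mathbb E[\chi s|m_1-m_0|^2]\le8Dk_i+2s\Delta_i(s).$$

By (5), $\Pr[\chi=0]\le3e^{-4\ell}\le e^{-3\ell}$. By (1), removing $\chi$ from the left side of the identity costs at most $1/N$. Therefore
$$s\big(\operatorname{mmse}(X_i\mid Y_W,U)-\mathbb E|X_i-f_{s,i}|^2\big)\le4s\Delta_i(s)+104Dk_i+\frac1N. \tag{11}$$

**Step 3: The gain spreads to nearby levels.** Apply Lemma A.1 with $(x,z)=(X_W,Z'_W)$. Its hypotheses fail with probability at most $e^{-3\ell}$, and that event contributes at most $1/N$ to $s\Delta_i(s)$. Since $ds'=2s(1+\zeta)\,d\zeta\ge s\,d\zeta$, we obtain
$$s\Delta_i(s)\le CD\ell^2\int_0^\infty\Delta_i(s')\,ds'+\frac2N. \tag{12}$$

**Step 4: Iteration.** Let $\Psi_j$ be the value of $\Psi$ after $j$ probes. Sum (11) over $i$, insert (9), (10) and (12), and average over $s$. We have $\operatorname{mmse}(X_i\mid Y_{s,W},U)\le\operatorname{mmse}(X_i\mid Y_{s,i})$, so Lemma 3.5 bounds the omitted noise levels by $2$ in total. Hence
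$$\frac2\Lambda(\Psi_j-2-L)\le CD\ell^2(\Psi_j-\Psi_{j+1})+104DwB+C.$$

Thus $\Psi_j-L\le G'(\Psi_j-\Psi_{j+1})+E$, where $1\le G'=O(wc\ell^4)$ and $E=O(w^2c\ell^2)(B+1)$. Rearranging,
$$\Psi_{j+1}-L-E\le(1-1/G')(\Psi_j-L-E).$$
Finally, $\Psi_0\le Nc\ell$. After $J=\lceil G'\log(Nc\ell)\rceil=O(wc\ell^5)$ probes, we have $\Psi_J\le L+E+1$. ∎
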